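\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\crefname{assumption}{Assumption}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eR}{\widehat{\mathfrak{R}}_{n,T}^m}
\allowdisplaybreaks

\begin{document}

\title{On the Optimal Depth Dependence of Covering Numbers and Minimax Risk for Multi-Task Deep Learning}
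\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines, up to universal constants, how large the covering numbers of a composition of Lipschitz classes can be, given the covering numbers of its layers. The answer holds for every depth and every sequence of layer entropies, loses no logarithm, and extends from Euclidean to uniformly smooth norms. It improves the standard layer-by-layer covering lemma, and it is attained by compositions of translations. In particular, $L$ nonexpansive layers of entropy $\eps^{-p}$ have worst-case entropy $\eps^{-p}$ times $L^{1+p/2}$, $L^2\log^2L$ or $L^p$, according as $p<2$, $p=2$ or $p>2$. The standard lemma gives $L^{1+p}$. As an application, the minimax risk of multi-task networks with nonexpansive Sobolev layers is found for every pattern of weight sharing, once the sample size exceeds a power of the depth. It is the sum of the rates of the individual blocks, with constants independent of the depth and of the number of tasks, and least squares attains it.

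\keywords{Deep learning $\cdot$ Covering numbers $\cdot$ Minimax risk $\cdot$ Multi-task learning.}
\end{abstract}

\section{Introduction}\label{sec1}
A generalization bound for a deep network turns information about individual layers into a statement about their composition, and this step decides how the bound depends on depth. Koopman-based bounds \cite{hashimoto2024} multiply the norms of composition operators on Sobolev spaces. Mohammadigohari et al.\ \cite{source} extended them to multi-task networks and suggested that treating several layers together might give tighter estimates. The main alternative is to cover each layer separately. Suppose that the layers are nonexpansive and that layer $l$ has logarithmic covering number at most $H_l(r)$ at radius $r$. The standard composition lemma \cite{anthony1999,bartlett2017,graf2022} covers the network by $e^K$ balls of radius $r_1+\dots+r_L$ whenever $K\ge\sum_lH_l(r_l)$. It adds the errors by the triangle inequality. This looks hard to avoid, since an arbitrary nonlinearity can turn a centered rounding error into a bias. We show that, in the Euclidean norm, $e^{3K}$ balls of radius
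\begin{equation}\label{eq:intro}
C\sum_{l=1}^L\int_0^{r_l}\min\Big\{\frac{H_l(\delta)}{K},1\Big\}^{1/2}\dd\delta
\end{equation}
suffice, and that this is the best possible statement of its kind. The error of each layer is thus discounted by the square root of its share of the total entropy. Our main \textbf{contributions} are the following.

\begin{itemize}
\item[\textbullet] \textbf{A New Composition Lemma.} We prove \eqref{eq:intro} for arbitrary Lipschitz classes, with no dependence on the dimension and no loss per layer. In spaces with smoothness exponent $\tau\in(1,2]$, the power $1/2$ becomes $1-1/\tau$ (\Cref{thm:upper}).

\item[\textbullet] \textbf{Optimality for Every Sequence of Layer Entropies.} For all $H_1,\dots,H_L$ and every $\tau$, classes of translations attain the bound up to universal constants (\Cref{thm:lower}). In the worst case, composition is therefore no more complex than addition. For polynomial entropies we obtain the exact dependence on depth (\Cref{cor:poly}).

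\item[\textbullet] \textbf{Minimax Risk of Multi-Task Networks.} For nonexpansive layers of Sobolev smoothness $s$ in $k$ variables, we determine the minimax risk under an arbitrary pattern of weight sharing (\Cref{thm:risk,thm:minimax}). With $T$ tasks, $n$ samples per task, $L_0$ shared layers and $L_1$ task-specific layers, it is of order
\[
L_0\,(nT)^{-\frac{2s}{2s+k}}+L_1\,n^{-\frac{2s}{2s+k}}
\]
as soon as $n$ exceeds a fixed power of the depth. The lower bound holds at a fixed width.
\end{itemize}

\Cref{sec2} discusses earlier work, and \Cref{sec3} fixes the notation and the setting. \Cref{sec4} contains the composition lemma and its optimality. \Cref{sec5} treats multi-task networks, and \Cref{sec6} concludes.

\section{Related Works}\label{sec2}
\textbf{Koopman-based bounds:} The bounds of \cite{hashimoto2024,source} and their refinements \cite{hashimoto2025,mohammadi2026} contain one operator norm for each activation, so they can grow exponentially with depth. We keep their Sobolev spaces as a model for trainable nonlinear maps, but we do not use Koopman norms or invertibility.\\[4pt]
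\noindent\textbf{Covering numbers of compositions:} The standard lemma appears for general norms in \cite[Lemma A.7]{bartlett2017}, and variants of it underlie \cite{wei2019,graf2022}. Sonoda et al.\ \cite{sonoda2025} study how entropy grows with depth, starting from a layerwise covering bound. For particular classes, the accumulation of errors has been analyzed through randomized compression: see \cite{daniely2019} for smooth activations and \cite{shamir2026} for Frobenius constraints. These arguments use the structure of the weight matrices. For convex hulls, a change of behavior at entropy exponent $2$ is classical \cite{carl1999,gao2001}, and \Cref{cor:poly} exhibits a similar change for nonlinear compositions.\\[4pt]
\noindent\textbf{Multi-task learning and compositional regression:} The benefit of a shared representation is analyzed in \cite{maurer2016benefit,tripuraneni2020} through chain rules for Gaussian complexity \cite{maurer2016chain,tripuraneni2020}. These lose at least a constant factor at each application. Rates in $n$ for composite regression functions are known \cite{horowitz2007,schmidt2020}, with constants that depend on the number of layers. For additive models the risk is linear in the number of components \cite{raskutti2012}. We show that the same law governs deep compositions.\\[4pt]
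\noindent\textbf{Origins of the method:} In the Euclidean case our potential is, up to normalization, the R\'enyi entropy of order $\infty$ of a Gaussian smoothing. Aishwarya and Li \cite{aishwarya2024} proved that such entropies decrease under a fixed contraction. Here the contraction is random and may depend on its argument. Our interpolation is modeled on the proof of the Sudakov--Fernique inequality. Bounds of the form ``entropy at one scale plus a Dudley integral below it'' are familiar from prediction with logarithmic loss \cite{cesa2001,mourtada2023}. The analysis of least squares uses the offset method of \cite{liang2015}.

\section{Preliminaries}\label{sec3}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Apart from function spaces, all normed spaces are real and finite-dimensional. The dual of $E$ is $E^*$, with norm $\|\cdot\|_*$. Unless stated otherwise, $\R^d$ carries the Euclidean norm and matrices carry the operator norm. For $q>0$ we put $\|a\|_q=(\sum_l|a_l|^q)^{1/q}$.

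The covering number $\cN(A,\delta)$ is the least number of closed balls of radius $\delta$, with arbitrary centers, that cover $A$. A nonincreasing function $H:(0,\infty)\to[0,\infty)$ is a \emph{profile} of $A$ if $\log\cN(A,\delta)\le H(\delta)$ for all $\delta>0$. A map is \emph{nonexpansive} if it is $1$-Lipschitz.

\subsection{Vector-valued Rademacher complexity}
\begin{definition}
Let $\F$ be a class of tuples $f=(f_1,\dots,f_T)$ of $\R^m$-valued functions. Given inputs $x_{ti}$ for $t\in[T]$ and $i\in[n]$, set
\[
\eR(\F)=\frac1{nT}\,\E\sup_{f\in\F}\Big|\sum_{t,i}\langle\bm\sigma_{ti},f_t(x_{ti})\rangle\Big|,
\]
where the $\bm\sigma_{ti}$ are independent and uniform on $\{-1,1\}^m$.
\end{definition}

\subsection{Smooth normed spaces}
\begin{definition}
Let $\tau\in(1,2]$ and $S\ge1$. A space $E$ is $(\tau,S)$-smooth if for every $x\in E$ there is $J(x)\in E^*$ such that, for all $w\in E$,
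\begin{equation}\label{eq:smooth}
0\le\|x+w\|^\tau-\|x\|^\tau-\langle J(x),w\rangle\le S^\tau\|w\|^\tau .
\end{equation}
Throughout, $\beta\coloneqq1-1/\tau$.
\end{definition}
The left inequality implies $\|J(x)\|_*\le\tau\|x\|^{\tau-1}$. The property is unchanged when the norm is multiplied by a constant. Euclidean spaces are $(2,1)$-smooth, with $J(x)=2x$. It is standard that $\ell_\tau^D$ is $(\tau,2)$-smooth for $1<\tau\le2$ and that $\ell_q^D$ is $(2,\sqrt{q-1})$-smooth for $2\le q<\infty$.

\subsection{Vector-valued Sobolev spaces and classical results}
The space $H^s(\R^k,\R^d)$ has norm $\|g\|_{H^s}^2=\int(1+\|\omega\|^2)^s\|\hat g(\omega)\|^2\dd\omega$. For $s>k/2$ it is a vector-valued reproducing kernel Hilbert space, and it embeds into a H\"older space of positive exponent. Let $d_{\mathrm H}$ denote the Hamming distance. We use three published results.
\begin{enumerate}[(F1)]
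\item If $s>k/2$ and $Q\subset\R^k$ is a cube, the restriction to $Q$ of a ball of $H^s(\R^k,\R^d)$ has profile $C\delta^{-k/s}$ in the supremum norm \cite{birman1967}.
\item The cube $\{0,1\}^D$ contains at least $2^{D/8}$ points at mutual Hamming distance at least $D/8$ (\cite[Lemma 2.9]{tsybakov2009}; for $D<8$ take two opposite points).
\item Let $(\mathbb P_\omega)_{\omega\in\{0,1\}^D}$ satisfy $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le1$ whenever $d_{\mathrm H}(\omega,\omega')=1$. Then every estimator $\hat\omega$ has $\max_\omega\E_\omega d_{\mathrm H}(\hat\omega,\omega)\ge D/8$ \cite[Theorem 2.12]{tsybakov2009}.
\end{enumerate}

\subsection{Problem Setup}\label{setting}
\textbf{Compositions.} Let $E_0,\dots,E_L$ be normed spaces and fix $x\in E_0$. For $l\in[L]$, let $\F_l$ be a class of $\rho_l$-Lipschitz maps $E_{l-1}\to E_l$, where $\rho_l>0$. Assume that, for every $h\in E_{l-1}$, the set $\F_l(h)=\{f(h):f\in\F_l\}$ has profile $H_l$. We study
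\[
\V=\{f_L\circ\dots\circ f_1(x):f_l\in\F_l\},\qquad \Lambda_l\coloneqq\rho_{l+1}\cdots\rho_L,\quad\Lambda_L\coloneqq 1.
\]
In learning problems, $x$ is the whole sample and $E_l$ holds the outputs of layer $l$ on it. The standard lemma states that
\begin{equation}\label{eq:classical}
\log\cN\Big(\V,\sum_l\Lambda_lr_l\Big)\le\sum_lH_l(r_l).
\end{equation}

\noindent\textbf{Multi-task networks.} Let $\Omega=[-1,1]^d$, and let $\sigma:\R^d\to\Omega$ be coordinatewise clipping. Each layer $l$ has a class $\cB_l$ of maps $\Omega\to\Omega$ and a partition $\cP_l$ of the task set $[T]$. Tasks in the same group of $\cP_l$ share their map in layer $l$. A \emph{block} is a pair $b=(l,G)$ with $G\in\cP_l$, and $b(l,t)$ is the block of layer $l$ that contains task $t$. After choosing $\phi_b\in\cB_l$ for every block, task $t$ computes
\[
f_t=\pi_m\circ\phi_{b(L,t)}\circ\dots\circ\phi_{b(1,t)},
\]
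where $\pi_m$ keeps the first $m\le d$ coordinates. Let $\F$ be the class of all resulting tuples $(f_1,\dots,f_T)$.

We observe $Y_{ti}=f^*_t(X_{ti})+\zeta_{ti}$ for $t\in[T]$ and $i\in[n]$. Here $f^*\in\F$, the input $X_{ti}$ has an unknown law $P_t$ on $\Omega$, the noise $\zeta_{ti}$ is standard Gaussian in $\R^m$, and all these variables are independent. The loss is
\[
\cL(f,f^*)=\frac1T\sum_{t=1}^T\|f_t-f^*_t\|^2_{L^2(P_t)}.
\]
The number of samples that pass through the block $b=(l,G)$ is $n_b\coloneqq n|G|$.

\section{Optimal Covering Bound for Compositions}\label{sec4}
\subsection{Upper bound}
We do not approximate each network separately. Instead, we take a random network and follow a single deterministic center through the layers. The first lemma is a standard chaining estimate, included to fix the constants.

\begin{lemma}\label{lem:chain}
Let $\tau\in(1,2]$, $\kappa>0$ and $K\in(0,\infty]$. Let $\xi$ be a random element of $E^*$ such that
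\[
\E e^{\langle\xi,w\rangle}\le e^{\kappa^\tau\|w\|^\tau}\quad\text{for all }w\in E,\qquad\E\|\xi\|_*\le2\kappa K^\beta .
\]
Then $\E\xi=0$. If $A\subset E$ has profile $H$ and lies in a ball of radius $r$, then
\[
\E\sup_{a\in A}\langle\xi,a\rangle\le18\kappa\int_0^r\min\{H(\delta),K\}^\beta\dd\delta .
\]
\end{lemma}
\begin{proof}
For $M$ vectors of norm at most $\varrho$ and any $\lambda>0$, Jensen's inequality gives $\E\max_i\langle\xi,w_i\rangle\le(\log M+(\lambda\kappa\varrho)^\tau)/\lambda$. Optimizing in $\lambda$,
\begin{equation}\label{eq:max}
\E\max_{i\le M}\langle\xi,w_i\rangle\le2\kappa\varrho(\log M)^\beta .
\end{equation}
The case $M=1$ shows that $\E\xi=0$.

Put $\delta_j=2^{-j}r$. Let $\pi_ja$ be a center within $\delta_j$ of $a$ in a minimal $\delta_j$-cover of $A$, so that $\pi_0$ is constant. For $j\ge1$, the difference $\pi_ja-\pi_{j-1}a$ takes at most $e^{2H(\delta_j)}$ values, each of norm at most $3\delta_j$. By \eqref{eq:max}, level $j$ contributes at most $9\kappa\delta_jH(\delta_j)^\beta$.

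Stop at the first $j_0\ge0$ with $H(\delta_{j_0+1})>K$. The remainder $a-\pi_{j_0}a$ contributes at most $\delta_{j_0}\E\|\xi\|_*\le4\kappa\delta_{j_0+1}K^\beta$. If there is no such index, the remainder tends to zero, because $\E\|\xi\|_*<\infty$. The total is at most $9\kappa\sum_{j\ge1}\delta_j\min\{H(\delta_j),K\}^\beta$, which is at most the stated integral.
\end{proof}

The next lemma is the main step. It replaces a random center by a deterministic one, at an additive cost and with no multiplicative loss.

\begin{lemma}[Recentering]\label{lem:center}
Let $E$ be $(\tau,S)$-smooth. Let $V$ and $Z$ be $E$-valued random vectors on a finite probability space, with arbitrary dependence, and let $Z$ take values in a set with profile $H$. For $r,K\in(0,\infty)$, put
\[
\Phi=-\log\E e^{-\|V-Z\|^\tau}+H(r)+36S\int_0^r\min\{H(\delta),K\}^\beta\dd\delta .
\]
If $\Phi<K$, then some $z\in E$ satisfies $-\log\E e^{-\|V-z\|^\tau}\le\Phi$.
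\end{lemma}
\begin{proof}
Write $I$ for the integral. Cover the range of $Z$ by at most $e^{H(r)}$ balls of radius $r$. One of them, say $\mathsf B$, satisfies
\begin{equation}\label{eq:cell}
\E\big[\mathbf 1_{Z\in\mathsf B}\,e^{-\|V-Z\|^\tau}\big]\ge e^{-H(r)}\,\E e^{-\|V-Z\|^\tau}.
\end{equation}
For $u\in[0,1]$ and $z\in E$, define
\begin{gather*}
Q_{u,z}=(1-u)\|V-Z\|^\tau+u\|V-z\|^\tau,\\
\varphi(u,z)=-\log\E\big[\mathbf 1_{Z\in\mathsf B}\,e^{-Q_{u,z}}\big],\qquad\varphi(u)=\inf_{z\in E}\varphi(u,z).
\end{gather*}
A point with $\|z\|>2\max\|V\|$ is no better than $z=0$. Hence the infimum is attained in a fixed compact ball, and $\varphi$ is Lipschitz on $[0,1]$. By \eqref{eq:cell}, $\varphi(0)+36SI\le\Phi$.

Fix $u\in(0,1)$ at which $\varphi$ is differentiable and $\varphi(u)\le K$, and let $z$ be a minimizer. Let $\nu$ be the probability measure with density $\mathbf 1_{Z\in\mathsf B}\,e^{\varphi(u)-Q_{u,z}}$. Put $\xi=J(V-z)$ and $\kappa=Su^{-\beta}$. We check that $\xi$ satisfies the hypotheses of \Cref{lem:chain} under $\nu$.

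First, minimality of $z$ and the right inequality in \eqref{eq:smooth} give, for every $w\in E$,
\[
1\ge e^{\varphi(u,z)-\varphi(u,z+w)}=\E_\nu e^{u\|V-z\|^\tau-u\|V-z-w\|^\tau}\ge\E_\nu e^{u\langle\xi,w\rangle-uS^\tau\|w\|^\tau}.
\]
Replacing $w$ by $w/u$ yields $\E_\nu e^{\langle\xi,w\rangle}\le e^{\kappa^\tau\|w\|^\tau}$.

Second, $\E_\nu e^{Q_{u,z}-\varphi(u)}=\mathbb P(Z\in\mathsf B)\le1$. By Jensen's inequality,
\[
u\,\E_\nu\|V-z\|^\tau\le\E_\nu Q_{u,z}\le\varphi(u)\le K .
\]
Therefore $\E_\nu\|\xi\|_*\le\tau\,\E_\nu\|V-z\|^{\tau-1}\le2(K/u)^\beta\le2\kappa K^\beta$.

The function $\varphi(\cdot,z)-\varphi(\cdot)$ is nonnegative and vanishes at $u$, so $\varphi'(u)=\partial_u\varphi(u,z)$. Under $\nu$, the vector $Z$ lies in $\mathsf B$. The left inequality in \eqref{eq:smooth} and \Cref{lem:chain} now give
\begin{align*}
\varphi'(u)&=\E_\nu\big[\|V-z\|^\tau-\|V-Z\|^\tau\big]\\
&\le\E_\nu\langle\xi,Z-z\rangle=\E_\nu\langle\xi,Z\rangle\le18Su^{-\beta}I .
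\end{align*}
We have $\int_0^1u^{-\beta}\dd u=\tau\le2$. Thus, up to the first time at which $\varphi$ reaches $K$, we have $\varphi\le\varphi(0)+36SI\le\Phi<K$. By continuity, $\varphi$ never reaches $K$, and $\varphi(1)\le\Phi$. A minimizer at $u=1$ has the required property.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $E_1,\dots,E_L$ be $(\tau,S)$-smooth. Let $r_1,\dots,r_L,\eps>0$ and $K\ge1$ satisfy
\[
\sum_{l=1}^LH_l(r_l)\le K,\qquad\sum_{l=1}^L\Lambda_l\int_0^{r_l}\min\Big\{\frac{H_l(\delta)}K,1\Big\}^{\beta}\dd\delta\le\eps .
\]
Then
\[
\log\cN(\V,312S\eps)\le3K .
\]
\end{theorem}
\begin{proof}
Put $\lambda=K^{1/\tau}/(52S\eps)$. Multiply the norm of $E_l$ by $\lambda\Lambda_l$, where $\Lambda_0=\rho_1\Lambda_1$, and denote the new norms by $|\cdot|$. In these norms every layer is nonexpansive, and $\F_l(h)$ has profile $H_l(\delta/(\lambda\Lambda_l))$. The cost of applying \Cref{lem:center} to layer $l$, with radius $\lambda\Lambda_lr_l$ and with $2K$ in place of $K$, is
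\[
c_l=H_l(r_l)+36S\lambda\Lambda_l\int_0^{r_l}\min\{H_l(\delta),2K\}^\beta\dd\delta .
\]
Since $2^\beta\le\sqrt2$ and $36\sqrt2<52$,
\begin{equation}\label{eq:budget}
\sum_lc_l\le K+36\sqrt2\,S\lambda K^\beta\eps<2K .
\end{equation}

Take $M$ networks whose outputs are at mutual distance greater than $312S\eps$ in the original norm. Choose one of them, $(f_1,\dots,f_L)$, uniformly at random, and let $h_l=f_l\circ\dots\circ f_1(x)$. We construct deterministic points $z_l\in E_l$ such that
\begin{equation}\label{eq:induction}
-\log\E e^{-|h_l-z_l|^\tau}\le c_1+\dots+c_l .
\end{equation}
Start from $z_0=h_0=x$. Given $z_{l-1}$, put $V=h_l=f_l(h_{l-1})$ and $Z=f_l(z_{l-1})$. Then $|V-Z|\le|h_{l-1}-z_{l-1}|$, and $Z$ takes values in the fixed set $\F_l(z_{l-1})$. By \eqref{eq:budget}, \Cref{lem:center} applies and provides $z_l$.

In the original norm, put $\eta=(3K)^{1/\tau}/\lambda\le156S\eps$. At most one of the $M$ outputs lies within $\eta$ of $z_L$. By \eqref{eq:budget} and \eqref{eq:induction},
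\[
e^{-2K}\le\E e^{-\lambda^\tau\|h_L-z_L\|^\tau}\le\frac1M+e^{-3K}.
\]
As $K\ge1$, this gives $M\le e^{2K}/(1-e^{-1})\le e^{3K}$. A maximal separated subset of $\V$ is a cover, which proves the theorem.
\end{proof}

\subsection{Optimality for arbitrary profiles}
By rescaling, it suffices to consider $\rho_l=1$. The best radius provided by \Cref{thm:upper} is then a constant multiple of
\[
\se(K)\coloneqq\inf\Big\{\sum_{l=1}^L\int_0^{r_l}\min\Big\{\frac{H_l(\delta)}K,1\Big\}^\beta\dd\delta\ :\ r_l>0,\ \sum_{l=1}^LH_l(r_l)\le K\Big\}.
\]
A set with a profile is bounded, and covering numbers are integers. We may therefore assume that each $H_l$ vanishes for large $\delta$ and takes no value in $(0,\log2)$. The next theorem also allows $\tau=1$, in which case the integrand is read as $1$.

\begin{theorem}\label{thm:lower}
Let $\tau\in[1,2]$, let $H_1,\dots,H_L$ be any such functions, and let $K\ge6$ satisfy $\se(K)>0$. There are $D\le K$ and sets $A_l\subset\ell_\tau^D$ with profiles $H_l$ such that the classes of translations $\F_l=\{h\mapsto h+a:a\in A_l\}$ satisfy
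\[
\log\cN\big(\V,\se(K)/9\big)\ge K/140 .
\]
\end{theorem}
\begin{proof}
We split each profile into cubes and then stack the cubes evenly over the coordinates. Let $D=2^{j_*}$ be the largest power of two not exceeding $K/6$. For $0\le j\le j_*$, put
\[
\delta_{l,j}=\sup\{\delta:H_l(\delta)\ge(2^{j+1}-1)\log2\},\qquad\Delta_{l,j}=\delta_{l,j}-\delta_{l,j+1},
\]
with $\sup\emptyset=0$ and $\delta_{l,j_*+1}=0$. Then $H_l(\delta)=0$ for $\delta>\delta_{l,0}$, and
\begin{equation}\label{eq:levels}
H_l(\delta)\le3\cdot2^j\qquad\text{for }\delta>\delta_{l,j+1},\quad0\le j<j_* .
\end{equation}

\emph{The sets.} The \emph{atom} $(l,j)$ has width $2^j$, height $\Delta_{l,j}2^{-j/\tau}$ and area $\Delta_{l,j}2^{j\beta}$. Below we assign $2^j$ distinct coordinates to it. Let $A_{l,j}$ consist of the vectors that equal plus or minus its height on each of these coordinates and vanish elsewhere. They have norm $\Delta_{l,j}$. Put $A_l=A_{l,0}+\dots+A_{l,j_*}$.

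If $\delta_{l,j+1}\le\delta<\delta_{l,j}$, then $A_{l,0}+\dots+A_{l,j}$ is a $\delta$-cover of $A_l$ with at most $2^{2^{j+1}-1}\le e^{H_l(\delta)}$ points. If $\delta\ge\delta_{l,0}$, one ball suffices. Hence $A_l$ has profile $H_l$.

\emph{The assignment.} Atoms of level $j_*$ receive all $D$ coordinates. Sort the other atoms by nonincreasing height, and lay them on consecutive positions $1,2,\dots$, each on as many positions as its width. Position $i$ is assigned to the coordinate $i\bmod D$. Let $y_i$ be the height at position $i$, with $y_i=0$ after the last atom. Let $\mathcal I$ be the set of sorted atoms that meet the first $D$ positions. Their total width is at most $2D$.

The \emph{load} of a coordinate is the sum of the heights assigned to it. Since $(y_i)$ is nonincreasing, the sorted atoms give every coordinate a load of at least $\sum_{v\ge1}y_{vD}\ge D^{-1}\sum_{i>D}y_i$. Adding the atoms of level $j_*$, every load is at least
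\begin{equation}\label{eq:load}
\frac1D\sum_{(l,j)\notin\mathcal I}\Delta_{l,j}2^{j\beta}.
\end{equation}

\emph{Comparison with $\se(K)$.} Let $j_l<j_*$ be the largest level of an atom of layer $l$ in $\mathcal I$, and let $j_l=-1$ if there is none. By \eqref{eq:levels}, any radii $r_l>\delta_{l,j_l+1}$ satisfy $\sum_lH_l(r_l)\le6D\le K$. On $(\delta_{l,j+1},\delta_{l,j})$ we have $\min\{H_l/K,1\}\le2^j/D$. This follows from \eqref{eq:levels} for $j<j_*$ and is trivial for $j=j_*$. Letting $r_l$ decrease to $\delta_{l,j_l+1}$, we get
\[
\se(K)\le\sum_l\sum_{j>j_l}\Delta_{l,j}(2^j/D)^\beta\le D^{-\beta}\sum_{(l,j)\notin\mathcal I}\Delta_{l,j}2^{j\beta}.
\]
By \eqref{eq:load}, every load is at least $D^{-1/\tau}\se(K)$.

The set $\V-x=A_1+\dots+A_L$ contains every vector whose coordinates are the loads with arbitrary signs. By (F2), it contains $2^{D/8}$ points at mutual distance at least $2D^{-1/\tau}\se(K)(D/8)^{1/\tau}\ge\se(K)/4$. A ball of radius $\se(K)/9$ contains at most one of them. Finally, $D>K/12$ gives $(D/8)\log2\ge K/140$.
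\end{proof}

Together, \Cref{thm:upper,thm:lower} determine the worst-case entropy up to universal factors in its value and in its argument. For polynomial profiles the answer is explicit.

\begin{corollary}\label{cor:poly}
Let the spaces be Euclidean and the layers nonexpansive, with $H_l(\delta)=(a_l/\delta)^p$ and $a_l>0$. Then $\log\cN(\V,\eps)\le3+C_p(\bar a/\eps)^p$ for all $\eps>0$, where
\[
\bar a=\begin{cases}\|a\|_q\ \text{ with }\ 1/q=1/p+1/2,&p<2,\\ \|a\|_1\log(eL),&p=2,\\ \|a\|_1,&p>2.\end{cases}
\]
If all $a_l$ equal $a$ and $\eps\le c_pa$, the largest possible value of $\log\cN(\V,\eps)$ is, up to factors depending only on $p$,
\[
(a/\eps)^p\cdot\begin{cases}L^{1+p/2},&p<2,\\ L^2\log^2(eL),&p=2,\\ L^p,&p>2.\end{cases}
\]
\end{corollary}
\begin{proof}
For the upper bound, it suffices by \Cref{thm:upper} to show that $\se(K)\le C_p\bar aK^{-1/p}$ for $K\ge1$. Choose weights $w_l>0$ with sum $1$, and take $r_l=a_l(w_lK)^{-1/p}$. The $l$-th integral equals
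\begin{equation}\label{eq:integral}
a_lK^{-1/p}\int_0^{w_l^{-1/p}}\min\{1,y^{-p/2}\}\dd y .
\end{equation}
For $p\ge2$, take $w_l=1/L$. For $p<2$, take $w_l=(a_l/\|a\|_q)^q$. Then \eqref{eq:integral} is at most $\frac2{2-p}a_lw_l^{1/2-1/p}K^{-1/p}=\frac2{2-p}w_l\|a\|_qK^{-1/p}$. In all cases, summation over $l$ gives the claim.

For the lower bound, replace the values of $H_l$ below $\log2$ by zero, and let $K\ge6L$. For any admissible radii, at least half of the layers have $H_l(r_l)\le2K/L$. For each of them the integral is at least \eqref{eq:integral} with $w_l=2/L$. Hence $\se(K)\ge c_p\bar aK^{-1/p}$. Apply \Cref{thm:lower} with $K$ a small multiple of $(\bar a/\eps)^p$, which is at least $6L$ when $\eps/a$ is below a constant depending on $p$.
\end{proof}

For comparison, optimizing \eqref{eq:classical} gives $\bar a=\|a\|_q$ with $1/q=1/p+1$, and hence the factor $L^{1+p}$ for equal layers.

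\section{Minimax Risk of Multi-task Deep Networks}\label{sec5}
We now return to the networks of \Cref{setting}.

\begin{assumption}\label{assum}
Each $\cB_l$ consists of nonexpansive maps. It is compact in the supremum norm and has profile $A\delta^{-p_l}$ in that norm, where $A\ge1$ and $0<p_l\le\bar p<2$.
\end{assumption}

The complexity of the architecture is the sum over all blocks
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\sum_{b=(l,G)}\Gamma_b,\qquad\Gamma_b\coloneqq n_b^{\,p_l/(2+p_l)} .
\end{equation}
The ratio $\Gamma_b/n_b$ is the usual rate for learning one map of entropy $\delta^{-p_l}$ from $n_b$ direct observations. Our main example is the following.

\begin{definition}[Sobolev layer]
Fix $B\ge1$. For $s>k/2$, the class $\mathcal S(s,k)$ consists of the maps
\[
\phi(h)=\sigma\Big(Wh+a+\sum_{j=1}^dg_j(U_jh)\Big),\qquad W\in\R^{d\times d},\quad U_j\in\R^{k\times d},
\]
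that are nonexpansive on $\Omega$, where $\|W\|$, $\|a\|$, $\|U_j\|$ and $\|g_j\|_{H^s(\R^k,\R^d)}$ are at most $B$.
\end{definition}
This form includes layers with smooth coordinatewise activations, layers whose coordinates each depend on $k$ variables, and residual layers with a bottleneck of dimension $k$. All matrices and functions are trainable.

The class satisfies \Cref{assum} with $p=k/s$ and $A=A(d,B,s,k)$. Indeed, the $g_j$ are covered by (F1). They are uniformly H\"older, so covering $W$, $a$ and the $U_j$ adds only $C\log(2/\delta)$ for $\delta\le1$. For $\delta\ge\sqrt d$ one ball suffices. Compactness follows from the compactness of the Sobolev embedding on a cube, since all constraints are closed.

\subsection{Bound for least squares}
\begin{theorem}\label{thm:risk}
Under \Cref{assum}, let $\hat f$ minimize $\sum_{t,i}\|Y_{ti}-f_t(X_{ti})\|^2$ over $\F$. For all $P_1,\dots,P_T$ and all $f^*\in\F$,
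\[
\E\,\cL(\hat f,f^*)\le C\,\frac{\Gamma}{nT},
\]
where $C$ depends only on $A$, $\bar p$ and $m$.
\end{theorem}
\begin{proof}
\emph{Entropy.} Fix the inputs and work in the Euclidean space $(\R^d)^{nT}$. Regard each block $b=(l,G)$ as a separate layer, which applies $\phi_b\circ\sigma$ to the entries of the tasks in $G$ and leaves the other entries unchanged. These layers are nonexpansive. Composed in increasing order of $l$, they compute the network on the sample. Block $b$ has profile
\[
H_b(\delta)=A(\sqrt{n_b}/\delta)^{p_l},\qquad\text{so}\qquad H_b(\delta)\le A\Gamma_b(\sqrt{\Gamma_b}/\delta)^{\bar p}\quad\text{for }\delta\le\sqrt{\Gamma_b}.
\]
For $\theta\in(0,1]$, take $r_b=\theta\sqrt{\Gamma_b}$ and $K=A\theta^{-\bar p}\Gamma$. Then $\sum_bH_b(r_b)\le K$, and
\[
\sum_b\int_0^{r_b}\sqrt{H_b(\delta)/K}\dd\delta\le\frac{2\theta}{2-\bar p}\sum_b\frac{\Gamma_b}{\sqrt\Gamma}=\frac{2\theta\sqrt\Gamma}{2-\bar p}.
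\]
Put $v_f=(f_t(X_{ti})-f_t^*(X_{ti}))_{t,i}$. By \Cref{thm:upper}, the set $\mathcal W=\{v_f:f\in\F\}$ satisfies
\begin{equation}\label{eq:entropy}
\log\cN(\mathcal W,\delta)\le C\,\Gamma(\sqrt\Gamma/\delta)^{\bar p}\qquad\text{for }0<\delta\le\sqrt\Gamma .
\end{equation}

\emph{An offset bound.} Let $\mathcal W$ be any set satisfying \eqref{eq:entropy}, let $\xi$ be a standard Gaussian or Rademacher vector, and let $c>0$. We claim that
\begin{equation}\label{eq:offset}
\E\sup_{v\in\mathcal W}\big[\langle\xi,v\rangle-c\|v\|^2\big]\le C_c\,\Gamma .
\end{equation}
Let $\pi v$ be a center within $\sqrt\Gamma$ of $v$ in a minimal $\sqrt\Gamma$-cover. Then $\|v\|^2\ge\frac12\|\pi v\|^2-\Gamma$. Since $\E e^{c\langle\xi,w\rangle-c^2\|w\|^2/2}\le1$ for every $w$,
\[
\E\max_v\Big[\langle\xi,\pi v\rangle-\frac c2\|\pi v\|^2\Big]\le\frac1c\log\cN(\mathcal W,\sqrt\Gamma)\le\frac{C\Gamma}c .
\]
The set $\{v-\pi v\}$ lies in a ball of radius $\sqrt\Gamma$ and satisfies \eqref{eq:entropy} with twice the constant. As $\bar p<2$, \Cref{lem:chain} with $K=\infty$ gives $\E\sup_v\langle\xi,v-\pi v\rangle\le C\Gamma$. This proves \eqref{eq:offset}.

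\emph{Risk on the sample.} Let $\zeta=(\zeta_{ti})$. The definition of $\hat f$ gives $\|v_{\hat f}\|^2\le2\langle\zeta,v_{\hat f}\rangle$, and so $\|v_{\hat f}\|^2\le4\langle\zeta,v_{\hat f}\rangle-\|v_{\hat f}\|^2$. By \eqref{eq:offset}, $\E\|v_{\hat f}\|^2\le C\Gamma$.

\emph{Population risk.} Let $u_f\in[0,4m]^{nT}$ have entries $\|f_t(X_{ti})-f_t^*(X_{ti})\|^2$, and let $u_f'$ be the same vector on an independent copy of the inputs. Use the identity $u'-2u=\frac32(u'-u)-\frac12u-\frac12u'$, and exchange each input with its copy according to independent Rademacher signs $\xi_{ti}$. This yields
\begin{align*}
\E\sup_f\big[nT\,\cL(f,f^*)-2\|v_f\|^2\big]&\le\E\sup_f\sum_{t,i}(u'_f-2u_f)_{ti}\le\E\sup_f\sum_{t,i}(3\xi_{ti}-1)(u_f)_{ti}\\
&\le\E\sup_f\Big[3\langle\xi,u_f\rangle-\frac{\|u_f\|^2}{4m}\Big].
\end{align*}
The map $v_f\mapsto u_f$ is $4\sqrt m$-Lipschitz, so $\{u_f\}$ satisfies \eqref{eq:entropy} with a larger constant. By \eqref{eq:offset}, the last expectation is at most $C\Gamma$. Hence $nT\,\E\cL(\hat f,f^*)\le2\E\|v_{\hat f}\|^2+C\Gamma\le C'\Gamma$.
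\end{proof}

The same decomposition bounds the quantity studied in \cite{source}.

\begin{corollary}\label{cor:rad}
Let \Cref{assum} hold with $p_l=p$ for all $l$. For every sample,
\[
\eR(\F)\le C\Big(\frac\Gamma{nT}\Big)^{\frac12+\frac p4},
\]
where $C$ depends only on $A$, $p$ and $m$. If $L_0$ layers are shared by all tasks and the remaining $L_1$ layers are task-specific, then
\[
\eR(\F)\le C\bigg(\frac{L_0^{1/2+p/4}}{\sqrt{nT}}+\frac{L_1^{1/2+p/4}}{\sqrt n}\bigg).
\]
\end{corollary}
\begin{proof}
Apply \Cref{cor:poly} to the blocks, with $a_b=A^{1/p}\sqrt{n_b}$. Then $\|a\|_q^p=A\Gamma^{1+p/2}$. The output vectors and their negatives lie in a ball of radius $\sqrt{mnT}$ and have profile $C(1+\Gamma^{1+p/2}\delta^{-p})$. \Cref{lem:chain} gives
\[
nT\,\eR(\F)\le C\big(\sqrt{nT}+\Gamma^{1/2+p/4}(nT)^{1/2-p/4}\big).
\]
The second term dominates, because $\Gamma\ge(nT)^{p/(2+p)}$. In the special case, $\Gamma/(nT)=L_0(nT)^{-2/(2+p)}+L_1n^{-2/(2+p)}$, and the exponent $1/2+p/4$ is less than one.
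\end{proof}

\subsection{Matching bound for Sobolev layers}
\begin{theorem}\label{thm:minimax}
Let $\cB_l=\mathcal S(s_l,k_l)$ with $s_l>\max\{1,k_l/2\}$ and $k_l\le d-2$. Let every $P_t$ be uniform on $\Omega$, and put $\gamma=\max_l(2s_l+k_l)\max\{2,1/(s_l-1)\}$. If $n\ge C_0L^\gamma$, then for all partitions $\cP_1,\dots,\cP_L$,
\[
\inf_{\tilde f}\sup_{f^*\in\F}\E\,\cL(\tilde f,f^*)\ \asymp\ \frac1{nT}\sum_{l=1}^L\sum_{G\in\cP_l}(n|G|)^{\frac{k_l}{2s_l+k_l}},
\]
where the infimum is over all estimators. The constant $C_0$ and the implied constants depend only on $d$, $B$ and the set of values taken by $(s_l,k_l)$.
\end{theorem}
\begin{proof}
The right side is $\Gamma/(nT)$, so the upper bound is \Cref{thm:risk}. For the lower bound, each layer reads the input in its own direction and adds an oscillating function to the first coordinate. Write $P$ for the uniform law on $\Omega$.

\emph{Bumps.} For each $k$, fix a nonzero $\Psi\in C_c^\infty((0,1)^k)$ and put $\psi=\partial_1\Psi$. For a block $b=(l,G)$, let $M_b=\lceil n_b^{1/(2s_l+k_l)}\rceil$. The assumption on $n$ gives
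\begin{equation}\label{eq:M}
M_b^{s_l-1}\ge L\qquad\text{and}\qquad M_b\ge C_1L^2,
\end{equation}
where $C_1$ can be made as large as we wish by increasing $C_0$. For $\mu\in\{0,\dots,M_b-1\}^{k_l}$ and a small constant $c>0$, define
\[
\psi_{b,\mu}(y)=cM_b^{-s_l}\,\psi\big(M_b(y+\tfrac12\mathbf 1)-\mu\big),\qquad R_b=\sum_\mu\omega_{b,\mu}\psi_{b,\mu},\quad\omega_{b,\mu}\in\{0,1\}.
\]
The bumps of one block have disjoint supports in $[-\frac12,\frac12]^{k_l}$. For integers $0\le i\le\lceil s_l\rceil$ we have $\|R_b\|_{H^i}\le CcM_b^{i-s_l}$, so $\|R_b\|_{H^{s_l}}\le Cc$ by interpolation. By \eqref{eq:M}, $\|R_b\|_\infty+\|\nabla R_b\|_\infty\le Cc/L$.

\emph{Networks.} Put $\alpha=1-1/(2L)$, so that $\alpha^L\ge1/2$. Define
\begin{gather*}
V_lx=\Big(x_2+\frac l{2L}x_d,\ x_3,\dots,x_{k_l+1}\Big),\\
\phi_b(h)=\sigma\big(\alpha h+\alpha^{l-L}R_b(\alpha^{1-l}V_lh)\,e_1\big).
\end{gather*}
For small $c$, the second summand has supremum norm and Lipschitz constant at most $1/(2L)$. Thus $\phi_b$ is nonexpansive, and the clipping is inactive on $\Omega$. Moreover, $\phi_b\in\mathcal S(s_l,k_l)$ for small $c$: take $W=\alpha I$, $U_1=V_l/2$ and $g_1(y)=\alpha^{l-L}R_b(2\alpha^{1-l}y)e_1$, and set the other terms to zero. The first coordinate of the resulting function $f_t^\omega$ is
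\[
\alpha^Lx_1+\sum_{l=1}^LR_{b(l,t)}(V_lx),
\]
and the other coordinates do not depend on $\omega$.

\emph{Different layers are nearly orthogonal.} Fix $t$. For each $l$, let $D_l$ be any linear combination of the bumps of $b(l,t)$. The shift $lx_d/(2L)$ is at most $1/2$ in absolute value, so
\begin{equation}\label{eq:norm}
\|D_l\circ V_l\|_{L^2(P)}^2=2^{-k_l}\|D_l\|_{L^2(\R^{k_l})}^2 .
\end{equation}
Let $l\ne l'$. We can write $D_{l'}=\partial_1\widetilde D$, where $\widetilde D$ is the corresponding combination of copies of $\Psi$ and $\|\widetilde D\|_{L^2}\le C\|D_{l'}\|_{L^2}/M_{b(l',t)}$.

In the inner product of $D_l\circ V_l$ and $D_{l'}\circ V_{l'}$, replace $x_2$ by the variable $w=x_2+lx_d/(2L)$. On the support of $D_l$ we have $|w|\le1/2$, so $x_d$ ranges over all of $[-1,1]$. With $\eta=(l'-l)/(2L)$,
\[
\int_{-1}^1D_{l'}(w+\eta x_d,\cdot)\dd x_d=\frac{\widetilde D(w+\eta,\cdot)-\widetilde D(w-\eta,\cdot)}\eta .
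\]
Since $|\eta|\ge1/(2L)$, the Cauchy--Schwarz inequality and \eqref{eq:norm} show that the inner product is at most $CL/M_{b(l',t)}$ times the product of the two norms, in absolute value. By \eqref{eq:M}, this factor is at most $1/(2L)$ when $C_1$ is large. Consequently,
\begin{equation}\label{eq:riesz}
\Big\|\sum_lD_l\circ V_l\Big\|^2_{L^2(P)}\ge\frac12\sum_l\|D_l\circ V_l\|^2_{L^2(P)} .
\end{equation}

\emph{Testing.} By \eqref{eq:norm} and the choice of $M_b$,
\[
n_b\|\psi_{b,\mu}\circ V_l\|_{L^2(P)}^2\asymp c^2n_bM_b^{-2s_l-k_l}\asymp c^2 .
\]
Changing the single bit $\omega_{b,\mu}$ changes the law of the data by a Kullback--Leibler divergence equal to half of the left side. This is at most $1$ for small $c$. Summing \eqref{eq:riesz} over the tasks gives
\[
nT\,\cL(f^\omega,f^{\omega'})\ge c'\,d_{\mathrm H}(\omega,\omega')
\]
for a constant $c'>0$. Given an estimator $\tilde f$, let $\hat\omega$ minimize $\cL(\tilde f,f^{\hat\omega})$. The triangle inequality gives $\cL(\tilde f,f^\omega)\ge\frac14\cL(f^{\hat\omega},f^\omega)$. The number of bits is $\sum_bM_b^{k_l}\ge\Gamma$. By (F3), $\max_\omega\E_\omega\cL(\tilde f,f^\omega)\ge c'\Gamma/(32nT)$.
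\end{proof}

\begin{remark}\label{Rem}
\leavevmode\begin{enumerate}[(i)]
\item For one task and $L$ layers of type $(s,k)$, the minimax risk is of order $Ln^{-2s/(2s+k)}$, as for an additive model with $L$ components. Using \eqref{eq:classical} in the same argument gives $L^{1+k/(2s+k)}$ in place of $L$.

\item The choice of norm is essential. For $\tau=1$, \Cref{thm:lower} says that \eqref{eq:classical} is optimal up to constants in $\ell_1$. The same holds in $\ell_\infty$, which contains $\ell_1^D$ isometrically. An argument that covers general layers and their composition only in the supremum norm therefore cannot give \Cref{thm:upper}.

\item The bounds of \cite{source} contain a factor $T$ and a product of Koopman norms. In \Cref{cor:rad}, the dependence on depth is sublinear and the cost of shared layers decreases with $T$. The hypotheses differ: we assume nonexpansive layers on a bounded domain, and we allow trainable nonlinearities and singular weight matrices. We do not claim that \Cref{cor:rad} is sharp for Sobolev layers.

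\item The upper bounds remain valid when weights are tied across layers, since tying only shrinks the class. The constants in \Cref{thm:upper,thm:risk} do not involve the width, but for Sobolev layers the entropy constant $A$ does.

\item A polynomial lower limit on $n$ is unavoidable in \Cref{thm:minimax}, because the minimax risk never exceeds $4m$. We have not optimized the exponent $\gamma$.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec6}
We have found the optimal form of the composition lemma for covering numbers, for arbitrary layer entropies and for every smoothness exponent of the norm. The extremal compositions are sums. For multi-task networks with nonexpansive Sobolev layers, the lemma yields the minimax risk jointly in the depth, the number of tasks and the sharing pattern: each block contributes the rate determined by the samples that pass through it. The optimal dependence on the width remains open for Sobolev layers, as does the minimax risk when the depth is too large for the condition $n\ge C_0L^\gamma$ to hold. Our results are statistical, and they leave open whether the same risk can be reached by an efficient training algorithm.

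\end{document}
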